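# Which Networks Can Amplify an Opinion? Majority Illusion at the Threshold One Half

Claude

*Autonomous unpublished manuscript*

## Abstract

On a path with an even number of agents, $x$ red agents never make more than $x$ agents see a red majority. Hence a minority can never put half of such a network under majority illusion. We ask which networks share this property. The *amplification* of a network is the largest amount by which the agents who see a red majority can outnumber the red agents, with no cap on the number of red agents. We characterize the networks of amplification zero and recognize them in near-linear time. On arbitrary networks, we decide whether the amplification is at least $k$ in $n^{O(k)}$ time, which is optimal under the Exponential Time Hypothesis. For networks without isolated agents in a proper minor-closed class, we determine when majority illusion can reach only a $(1/2+o(1))$-fraction of the agents. Finally, for fixed rational $q$, we show that $q$-Majority Illusion parameterized by treewidth is in FPT if $q<1/2$ and is W[1]-hard if $1/2\le q\le 1$.

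## 1 Introduction

People estimate the popularity of an opinion from their contacts, and these contacts can be a poor sample. Lerman, Yan, and Wu (2016) model this by a graph whose vertices, called agents, are labeled red or blue. An agent is under *majority illusion* if blue is the strict majority in the whole graph but red is the strict majority among the agent's neighbors. The $q$-Majority Illusion problem asks whether some labeling puts at least a $q$-fraction of the agents under illusion. Grandi et al. (2025) proved it NP-complete, and Schierreich and Schlotter (2026) mapped its complexity under structural graph parameters.

Our starting point is a counting step in the latter paper. To solve the problem on unions of paths, Schierreich and Schlotter show that $x$ red agents on a path create at most $x$ majority-red neighborhoods if the path has even order, and at most $x+1$ if it has odd order. The first bound holds for every $x$, so it survives disjoint unions. In a society made of even paths, fewer than half of the agents can be under illusion.

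Even paths are far from the only such communities. Take any graph and attach $\lceil d/2\rceil$ pendant triangles to each vertex of degree $d$. As we shall see, the same bound holds in the resulting network. The property therefore has no description by forbidden induced subgraphs, and its definition involves exponentially many labelings. We ask: *Which networks can amplify an opinion, and by how much?*

### Our Contribution

The *gain* of a labeling is the number of agents with a majority-red neighborhood minus the number of red agents. The *amplification* $\operatorname{amp}(G)$ is the largest gain of a labeling of $G$. We do not require red to be a minority within $G$. This matches a community $G$ that is a component of a much larger, otherwise blue society.

We begin with a Hall-type characterization. A simple merging rule partitions the agents into *blocks*, and it suffices to test one labeling per block. If $\delta(G)$ blocks give positive gain, then $\min\{1,\delta(G)\}\le\operatorname{amp}(G)\le\delta(G)$ (Theorem 1).

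Next, we decide $\operatorname{amp}(G)\ge k$ in $n^{O(k)}$ time on every network (Theorem 2). A witness may need many agents of each color, so enumerating small sets of agents does not suffice. We use the Erdős–Ko–Rado theorem for 2-intersecting families to show that some witness can be grown from $O(k)$ guesses. A reduction gives a matching lower bound (Theorem 3). We also give an approximation algorithm, and an FPT algorithm for networks of bounded degree (Theorem 4).

Finally, we impose the requirement that red is a minority. If $G$ has no isolated agents and has pathwidth $\operatorname{pw}(G)$, then the largest number $\mu(G)$ of agents under illusion satisfies
$$\frac n2+\frac{\operatorname{amp}(G)}2-6\operatorname{pw}(G)-2\ \le\ \mu(G)\ <\ \frac n2+\operatorname{amp}(G). \tag{1}$$
Thus amplification governs how far illusion can exceed one half on networks of small pathwidth (Theorem 5). The exact question at one half is nevertheless hard, even when the amplification is $1$ (Theorem 6).

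| Task | Algorithm | Lower bound |
|---|---|---|
| Is $\operatorname{amp}(G)=0$? | $O(n+m\log^2 n)$ | |
| Is $\operatorname{amp}(G)\ge k$? | $n^{O(k)}$, or $2^{O(\Delta^2k)}n^{O(1)}$ | W[1]-hard; no $f(k)n^{o(k)}$ under ETH |
| Approximate $\operatorname{amp}(G)$ | ratio $O(\min\{\Delta,\sqrt m\})$ | ratio $m^{1/2-\varepsilon}$ is NP-hard |
| Fixed $q$, parameter treewidth | FPT for $q<1/2$ | W[1]-hard for $1/2\le q\le1$ |

*Table 1: Overview. The network has $n$ agents, $m$ edges, and maximum degree $\Delta$. Hardness for $q=1$ is due to Schierreich and Schlotter (2026).*

### Related Work

The closest results are the path bounds above and the observation of Venema-Los, Christoff, and Grossi (2025) that illusion cannot reach half of a 2-regular network. Grandi et al. (2022) proved NP-completeness for each rational $q\in(1/2,1]$ and left $q\le1/2$ open. They adjust $q$ by adding simple components, as we do in our last reduction. Other work studies illusions in random networks (Venema-Los et al. 2026) and their elimination (Dippel et al. 2025; Fioravantes et al. 2025).

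The number of vertices that a coalition can control by local majority has been studied from an extremal viewpoint (Linial et al. 1993; Peleg 2002). If majority is replaced by unanimity, amplification becomes the maximum of $|B|-|\mathcal N(B)|$ over vertex sets $B$. This is the deficiency in Hall's condition, which is computable in polynomial time (Zhang 1990). We are not aware of an earlier characterization or algorithm for the majority version.

## 2 Preliminaries

A network is a simple undirected graph $G$ on a set $N$ of $n$ agents, with $m$ edges and maximum degree $\Delta$. We write $\mathcal N(a)$ for the set of neighbors of $a$. An agent is *majority-red* if more than half of its neighbors are red. Let $\hat\mu_x(G)$ be the largest number of majority-red agents in a labeling with at most $x$ red agents. Then $\mu(G)=\hat\mu_{\lfloor (n-1)/2\rfloor}(G)$, and $q$-Majority Illusion asks whether $\mu(G)\ge qn$.

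Amplification is nonnegative and additive over components, and an isolated agent contributes zero. **Except in Theorem 6, we therefore assume that there are no isolated agents.**

### Structural Graph Parameters

We use the following standard facts about pathwidth $\operatorname{pw}$ and treewidth $\operatorname{tw}$; see Bodlaender (1998).

- The agents can be ordered so that, in each prefix, at most $\operatorname{pw}(G)$ agents have a neighbor outside the prefix (Kinnersley 1992).
- Pathwidth is at most treedepth, and $\operatorname{tw}(G)\le\operatorname{pw}(G)=O(\operatorname{tw}(G)\log n)$.
- In each proper minor-closed class, $m=O(n)$ and $\operatorname{pw}(G)=O(\sqrt n)$. The latter follows from the separator theorem of Alon, Seymour, and Thomas (1990).

### Parameterized Complexity

For FPT, W[1]-hardness, and the Exponential Time Hypothesis (ETH), see Cygan et al. (2015). Deciding whether an $h$-vertex graph has an independent set of size $k$ is W[1]-hard, and under ETH it has no $f(k)h^{o(k)}$ algorithm for any computable $f$ (Chen et al. 2006). Approximating the independence number within $h^{1-\varepsilon}$ is NP-hard for every $\varepsilon>0$ (Zuckerman 2007).

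### Intersecting Families

A family of sets is *2-intersecting* if any two members, possibly equal, share at least two elements. We need the following weighted Erdős–Ko–Rado theorem; see Friedgut (2008).

**Fact 1.** *Let $\mathcal F$ be a 2-intersecting family of subsets of a finite set $U$. If $Y$ contains each element of $U$ independently with probability $p<1/3$, then $\Pr[Y\in\mathcal F]\le p^2$.*

## 3 Networks without Amplification

Start with the partition of $N$ into singletons, and apply the following rule as long as possible.

> If two distinct parts each contain exactly half of $\mathcal N(a)$ for some agent $a$, merge them and call $a$ a *link*.

We call the final parts *blocks*. The outcome is the unique finest partition in which no neighborhood is split evenly between two parts. Indeed, by induction, the current partition refines every partition with that property.

Once $a$ becomes a link, all of $\mathcal N(a)$ lies in one part, so $a$ is not used again. We call $a$ a link *of* the part containing $\mathcal N(a)$; it need not belong to that part. A block $C$ has exactly $|C|-1$ links. Agents that are not links are *observers*. There are as many observers as blocks.

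For an observer $a$, the *weight* of a block $C$ is $w_a(C)=|\mathcal N(a)\cap C|/\deg(a)$. We extend $w_a$ additively to sets of blocks, and say that $a$ *sees* $C$ if $w_a(C)>0$. For a set $X$ of blocks, let
$$D(X)=\{\text{observers } a: w_a(X)\ge 1/2\},\qquad g(X)=|X|-|D(X)|.$$

**Lemma 1.** *The labeling that colors the blocks in $X$ blue and all other blocks red has gain $g(X)$. Moreover, $\operatorname{amp}(G)=\max_X g(X)$.*

*Proof.* The gain also equals the number of blue agents minus the number of agents that are not majority-red. In the stated labeling, the latter are the observers in $D(X)$ and the $|C|-1$ links of each $C\in X$. This proves the first statement.

Now fix any labeling. A part with no red agent has no majority-red link. We claim that a part with $r\ge1$ red agents has at most $r-1$ majority-red links, and use induction on the merges. If both merged parts contain red agents, say $r_1$ and $r_2$, there are at most $(r_1-1)+(r_2-1)+1$ such links. If only one does, then at least half of the new link's neighbors are blue, and the bound is inherited.

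Suppose that a block $C$ has $r\ge1$ red agents, and color all of it red. This adds $|C|-r$ red agents and at least $(|C|-1)-(r-1)$ majority-red links. No agent stops being majority-red. Hence some optimal labeling is constant on every block. ∎

**Definition 1.** A block $C$ is *guarded* if some observer $a$ has $w_a(C)\ge1/2$. In that case we fix one such observer as its *guard*. Otherwise, $C$ is *loose*. The number of loose blocks is $\delta(G)$.

A block $C$ is loose exactly when only $|C|-1$ agents have at least half of their neighbors in it. So $\delta(G)$ does not depend on the order of the merges. Distinct blocks have distinct guards, since otherwise the merging rule would apply.

**Theorem 1.** *We have $\min\{1,\delta(G)\}\le\operatorname{amp}(G)\le\delta(G)$. In particular, $\operatorname{amp}(G)=0$ if and only if no block is loose. The number $\delta(G)$ can be computed in $O(m\log^2n)$ time.*

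*Proof.* If $C$ is loose, then $g(\{C\})=1$. For every $X$, the set $D(X)$ contains the guards of all guarded blocks in $X$, so $g(X)\le\delta(G)$. Both bounds follow from Lemma 1.

*Running Time.* Each agent keeps a balanced search tree with its nonzero neighbor counts in the current parts. The rule applies to an agent exactly when its tree has two entries and they are equal. In a merge, we move the agents of the smaller part, update the trees of their neighbors, and queue these neighbors for testing. An agent $a$ moves at most $\log_2n$ times, at cost $O(\deg(a)\log n)$ each time. The final trees identify the loose blocks. ∎

For example, the blocks of a path are its odd positions and its even positions, and the observers are its endpoints. If the order is even, each endpoint guards one block. If it is odd, the block of odd positions is loose. This recovers the two upper bounds of Schierreich and Schlotter.

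### Flowers

Our reductions use the following gadget. A *petal of length $\ell$* at an agent $a$ is a path $p_1,\dots,p_{2\ell}$ of new agents with both ends joined to $a$. A petal of length $1$ is a pendant triangle. The *flower* of $a$ consists of $a$ and all its petals.

The neighborhoods of the petal agents are pairs, and these pairs form the edges of a tree on the flower. Each petal contributes two paths to this tree,
$$a,p_2,p_4,\dots,p_{2\ell}\qquad\text{and}\qquad a,p_{2\ell-1},p_{2\ell-3},\dots,p_1.$$
We call them *strands*. Each has $\ell+1$ agents and ends at a neighbor of $a$ in $G$.

Let $\kappa_a$ be the number of components that the red agents induce in this tree. A petal agent is majority-red exactly when both ends of its edge are red. Therefore the agents of the flower contribute
$$[\,a\text{ is majority-red}\,]-\kappa_a \tag{2}$$
to the gain, where the bracket is $1$ if its condition holds and $0$ otherwise.

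If at least half of the neighbors of $a$ lie on its petals, then (2) is at most $0$. This verifies the example in the introduction.

## 4 Bounded Amplification

Loose blocks can interfere with each other, so $\delta(G)$ does not determine $\operatorname{amp}(G)$. We now show that every fixed level of amplification can still be recognized in polynomial time.

If a unique block maximizes $w_a$, we call it the *favorite* of the observer $a$. An observer without a favorite sees at least three blocks, since otherwise the merging rule would apply. The key lemma turns blocks that are not favorites into gain.

**Lemma 2.** *Let $X$ be a set of blocks with $g(X)\ge0$. Let $U$ consist of the blocks in $X$ that are the favorite of no observer in $D(X)$. Then some $X'\subseteq X$ satisfies $g(X')\ge|U|/24$.*

*Proof.* For each $C\in X\setminus U$, choose an observer in $D(X)$ with favorite $C$, and call it the *owner* of $C$. Owners of different blocks are distinct. Let $Z$ be the set of the remaining observers in $D(X)$. Then
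$$|Z|=|U|-g(X)\le|U|. \tag{3}$$

For $Y\subseteq U$, define $\operatorname{cl}(Y)$ as follows. Start with $K=Y$. While the owner of some block outside $K$ lies in $D(K)$, add that block to $K$. As $D$ is monotone, the result does not depend on the order of additions. We have $\operatorname{cl}(Y)\subseteq X$ and $\operatorname{cl}(Y)\cap U=Y$.

Every observer in $D(\operatorname{cl}(Y))$ either belongs to $Z$ or owns a block of $\operatorname{cl}(Y)\setminus Y$. Hence
$$g(\operatorname{cl}(Y))\ge|Y|-|Z\cap D(\operatorname{cl}(Y))|. \tag{4}$$

We repeatedly use one consequence of inclusion–exclusion. If $a\in D(K)\cap D(K')$ and a set $A$ of blocks is disjoint from $K\cup K'$, then
$$w_a(K\cap K')\ge 1-w_a(K\cup K')\ge w_a(A). \tag{5}$$

**Claim 1.** *If $Y,Y'\subseteq U$ and $|Y\cap Y'|\le1$, then $\operatorname{cl}(Y)\cap\operatorname{cl}(Y')=Y\cap Y'$.*

*Proof.* Suppose not. Let $C$ be the first block added to $Y$ that belongs to $\operatorname{cl}(Y')$. Since $C\notin U$, it is also added to $Y'$ at some point. Let $K$ and $K'$ be the sets in the two processes just before $C$ is added. By the choice of $C$, we have $K\cap K'\subseteq Y\cap Y'$.

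The owner $a$ of $C$ lies in $D(K)\cap D(K')$, so (5) gives $w_a(K\cap K')\ge w_a(C)$. But $K\cap K'$ contains at most one block, and that block is not $C$. This is impossible, because $C$ is the favorite of $a$. ◀

**Claim 2.** *For each $a\in Z$, the family $\mathcal F_a=\{Y\subseteq U: a\in D(\operatorname{cl}(Y))\}$ is a union of at most six 2-intersecting families.*

*Proof.* By Claim 1, we have $|Y\cap Y'|\ge2$ whenever the two closures share two blocks, or share a block outside $U$.

First suppose that $a$ has a favorite $C$. Then $C\notin U$. Split $\mathcal F_a$ according to whether $\operatorname{cl}(Y)$ contains $C$. Two closures that contain $C$ share a block outside $U$. Two closures that avoid $C$ share weight at least $w_a(C)$ by (5), and hence share two blocks.

Now suppose that $a$ has no favorite. Choose three blocks seen by $a$, at least two of which have maximum weight. For each $Y$, some pair of these three lies entirely inside or entirely outside $\operatorname{cl}(Y)$. This covers $\mathcal F_a$ by six families. Two closures containing the same pair share two blocks. Two closures avoiding the same pair share at least the weight of that pair, by (5). That weight exceeds the weight of any single block, so they also share two blocks. ◀

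Let $Y$ contain each block of $U$ independently with probability $p=1/12$. By Claim 2 and Fact 1, each $a\in Z$ lies in $D(\operatorname{cl}(Y))$ with probability at most $6p^2$. By (3) and (4),
$$\mathbb E\,[g(\operatorname{cl}(Y))]\ge p|U|-6p^2|U|=|U|/24.$$
Some outcome attains at least this value. ∎

**Theorem 2.** *Given a network $G$ and an integer $k\ge1$, we can decide whether $\operatorname{amp}(G)\ge k$ in $n^{O(k)}$ time.*

*Proof.* Compute the blocks. Try every set $U$ of at most $24k$ blocks and every set $Z$ of at most $23k$ observers. For each choice, start with $K=U$. While some observer in $D(K)\setminus Z$ has a favorite outside $K$, add that favorite to $K$. Accept if some final set satisfies $g(K)\ge k$.

*Correctness.* By Lemma 1, acceptance implies $\operatorname{amp}(G)\ge k$. Conversely, suppose that $\operatorname{amp}(G)\ge k$, and let $X$ be inclusion-minimal with $g(X)\ge k$. Removing one block lowers $g$ by at most one. Thus $g(X)=k$, and every subset of $X$ has value at most $k$.

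Define $U$, the owners, and $Z$ for this $X$ as in Lemma 2 and its proof. The lemma gives $|U|\le24k$, and (3) gives $|Z|=|U|-k\le23k$. So the algorithm tries this pair.

As long as $K\subseteq X$, every observer in $D(K)\setminus Z$ is an owner, and its favorite lies in $X$. The process therefore stays within $X$ and ends with $K=\operatorname{cl}(U)$. By (4), $g(K)\ge|U|-|Z|=k$.

*Running Time.* There are at most $(n+1)^{47k}$ choices, and each takes polynomial time. ∎

The linear dependence of the exponent on $k$ is necessary under ETH.

**Theorem 3.** *Deciding whether $\operatorname{amp}(G)\ge k$ is W[1]-hard with parameter $k$, and under ETH it has no $f(k)n^{o(k)}$ algorithm for any computable $f$. For every $\varepsilon>0$, approximating $\operatorname{amp}(G)$ within $m^{1/2-\varepsilon}$ is NP-hard.*

*Proof.* We reduce from Independent Set. Let $H$ be a graph with $h\ge1$ vertices and independence number $\alpha$.

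*Construction.* Obtain $H'$ by adding three vertices adjacent to each other and to all of $H$. Its independence number is still $\alpha$. Obtain $G$ by attaching $\lfloor(d-1)/2\rfloor$ petals of length $1$ to each vertex of degree $d$ in $H'$. Such a vertex gets $d-1$ or $d-2$ petal neighbors. The network has $O(h^2)$ agents and edges, so it suffices to prove that $\operatorname{amp}(G)=\alpha$.

*Correctness.* By (2), the flower of $v$ contributes at most $1$. It contributes $1$ only if it is entirely blue and $v$ is majority-red. This forces all $d$ neighbors of $v$ in $H'$ to be red. The vertices contributing $1$ therefore form an independent set, and $\operatorname{amp}(G)\le\alpha$.

Conversely, let $I$ be a maximum independent set of $H$. Color the flowers of $I$ blue and everything else red. Each $v\in I$ has $d$ red and at most $d-1$ blue neighbors, so it contributes $1$. Every other vertex of $H'$ is adjacent to at least two of the three added vertices. It thus has at least $d$ red and at most $d-2$ blue neighbors, and contributes $0$. The gain is $\alpha$. ∎

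## 5 Bounded Degree

The last reduction needs large degrees. When degrees are bounded, the number of loose blocks determines the amplification up to a constant factor.

**Theorem 4.** *Let $\delta=\delta(G)$. In polynomial time, we can find a labeling with gain at least*
$$\max\left\{\frac{\delta}{7\Delta},\ \frac{\delta^2}{14m}\right\}.$$
*This approximates $\operatorname{amp}(G)$ within $\min\{7\Delta,\sqrt{14m}\}$. Moreover, whether $\operatorname{amp}(G)\ge k$ can be decided in $2^{O(\Delta^2k)}n^{O(1)}$ time.*

*Proof.* We may assume $\delta\ge1$. Let $L$ be the set of loose blocks and $Z$ the set of observers that are not guards. Then $|L|=|Z|=\delta$.

Define a digraph on the blocks. If the guard of $C$ gives it weight more than $1/2$, put a loop at $C$. If it gives weight exactly $1/2$, draw arcs from $C$ to all other blocks that the guard sees. There are at least two of these, since the merging rule does not apply. Loose blocks have no outgoing arcs.

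Suppose that exactly the blocks in a set $P$ are red. The guard of $C$ is majority-red if and only if $C\in P$ and $C$ has an out-neighbor in $P$. Let $\varphi(P)$ count the majority-red observers in $Z$. A red block has one more agent than links, so the gain is $\varphi(P)$ minus the number of sinks in the digraph induced by $P$.

For a set $T$ of blocks, let $P(T)$ consist of the blocks from which $T$ or a directed cycle can be reached. Here loops count as cycles, and paths may have length zero. All sinks of $P(T)$ lie in $T$. Conversely, if $T$ is the set of sinks of $P$, then $P\subseteq P(T)$. Since $\varphi$ is monotone, Lemma 1 yields
$$\operatorname{amp}(G)=\max_T\big(\varphi(P(T))-|T|\big). \tag{6}$$

*Approximation.* A guarded block that reaches no cycle reaches at least two loose blocks. To see this, follow arcs through guarded blocks until all out-neighbors are loose.

We build a conflict graph on $L$ by adding the following edges for each $a\in Z$.

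1. For each guarded block seen by $a$ that reaches no cycle, join two loose blocks that it reaches.
2. List the loose blocks seen by $a$ as $C_1,\dots,C_s$, by nonincreasing weight. For $i<j$, join $C_i$ and $C_j$ if $i=1$ or $j-i\le2$.

Let $Y$ be independent in this graph, and color exactly the blocks in $P(L\setminus Y)$ red. We show that every $a\in Z$ is majority-red. By the first rule, all guarded blocks seen by $a$ are red. So the blue blocks seen by $a$ are those $C_i$ that lie in $Y$.

If there is at most one such block, its weight is below $1/2$ because it is loose. Otherwise, $C_1\notin Y$ and the indices in $Y$ differ by at least three. Match each $C_i\in Y$ with the red block $C_{i-1}$, which is at least as heavy. The successor of the first $C_i\in Y$ is red and unmatched. Hence the red weight exceeds the blue weight.

The gain is therefore at least $\delta-|L\setminus Y|=|Y|$. Put $\sigma=\sum_{a\in Z}\deg(a)$, so that $\delta\le\sigma\le\min\{\Delta\delta,2m\}$. The conflict graph has at most $3\sigma$ edges. The minimum-degree greedy algorithm attains Turán's bound and finds $Y$ with
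$$|Y|\ge\frac{\delta^2}{\delta+6\sigma}\ge\frac{\delta^2}{7\sigma}.$$
This gives the claimed gain. Since $\operatorname{amp}(G)\le\delta$ and $|Y|\ge1$, the approximation ratio is at most $\min\{7\Delta,\delta,14m/\delta\}$, as required.

*Exact Algorithm.* If $\delta\ge7\Delta k$, accept. Otherwise, the observers in $Z$ see a set $W$ of fewer than $7\Delta^2k$ blocks, and $\varphi(P)$ depends only on $P\cap W$. We have $P(T\cup\{C\})=P(T)\cup P(\{C\})$. Breadth-first search over the subsets of $W$, starting from $P(\emptyset)\cap W$, thus finds the least $|T|$ for each attainable set $P(T)\cap W$. This evaluates (6) in $2^{|W|}n^{O(1)}$ time. ∎

## 6 Bounded Treewidth

We now limit the number of red agents. On networks of small pathwidth, a proportional share of the amplification is available at every budget.

**Theorem 5.** *If $G$ has no isolated agents, then for every integer $0\le x\le n$,*
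$$x+\frac{\min\{x,n-x\}}{n}\operatorname{amp}(G)-6\operatorname{pw}(G)\ \le\ \hat\mu_x(G)\ \le\ x+\operatorname{amp}(G).$$
*In particular, (1) holds.*

*Proof.* The upper bound is immediate. Let $w=\operatorname{pw}(G)\ge1$. As $\operatorname{amp}(G)\le n$, the lower bound is trivial if $x\le2w$. So let $x'=x-2w>0$. Take a labeling of maximum gain, with red set $R$ and set $S$ of majority-red agents.

We keep this labeling on a set $I$ and use a single background color outside $I$.

- If $|R|\ge x'$, mark the agents of $R$, set $j=x'$, and use a blue background.
- If $|R|<x'$, mark the agents outside $R$, set $j=n-x'$, and use a red background.

In either case, the number $t$ of marked agents satisfies $1\le j\le t\le n$. If $I$ contains exactly $j$ marked agents, the new labeling has exactly $x'$ red agents.

Place the agents on a circle in the order from Section 2. Cut it into $t$ arcs with one marked agent each. Over the $t$ choices of $I$ as a union of $j$ consecutive arcs, the average of $|S\cap I|-|R\cap I|$ is $(j/t)\operatorname{amp}(G)$. Since $j\ge\min\{x,n-x\}-2w$, some choice satisfies
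$$|S\cap I|-|R\cap I|\ge\frac{\min\{x,n-x\}}n\operatorname{amp}(G)-2w.$$

Either $I$ or its complement is an interval in the order. Hence a set $M$ of at most $2w$ agents covers all edges leaving $I$. Color $M$ red as well, which gives at most $x$ red agents.

For an agent outside $M$, all neighbors across the boundary of $I$ are now red. Thus every agent of $(S\cap I)\setminus M$ is majority-red. If the background is red, so is every agent outside $I\cup M$. The number of majority-red agents is therefore at least
$$x'+|S\cap I|-|R\cap I|-2w,$$
which proves the lower bound. Taking $x=\lfloor(n-1)/2\rfloor$ gives (1). ∎

We can now read the loose blocks directly in terms of majority illusion.

**Corollary 1.** *A network $G$ without isolated agents has no loose block if and only if no disjoint union of copies of $G$ admits a labeling with at least half of its agents under illusion.*

*Proof.* The union of $t$ copies has amplification $t\cdot\operatorname{amp}(G)$ and pathwidth $\operatorname{pw}(G)$. Apply Theorem 1 and (1), taking $t=12\operatorname{pw}(G)+4$ if there is a loose block. ∎

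Combining (1) with Theorems 1 and 4 also identifies the networks that resist illusion as well as paths do.

**Corollary 2.** *In each proper minor-closed class, networks without isolated agents satisfy*
$$\frac n2+\Omega\!\left(\frac{\delta(G)^2}{n}\right)-O(\sqrt n)\le\mu(G)<\frac n2+\delta(G).$$
*Along a sequence of such networks with $n\to\infty$, we have $\mu(G)=(1/2+o(1))n$ if and only if $\delta(G)=o(n)$.*

Our final result locates the value of $q$ at which detection becomes hard. Isolated agents are allowed here.

**Theorem 6.** *Fix a rational $q\in(0,1]$.*

1. *If $q<1/2$, then $q$-Majority Illusion is in FPT when parameterized by treewidth, and is solvable in linear time on each proper minor-closed class.*
2. *If $q\ge1/2$, then it is W[1]-hard when parameterized by pathwidth, and hence by treewidth. For $q=1/2$, this holds even on networks of amplification $1$.*

*Proof.* Let $q<1/2$, and let $n'$ be the number of non-isolated agents. If $n'<qn$, reject. If $qn\le n'<n/2$, color these agents red and accept. Otherwise, apply Theorem 5 to the non-isolated agents with $x=\lfloor(n-1)/2\rfloor$. This gives $\mu(G)\ge n/2-1-6\operatorname{pw}(G)$. By the facts in Section 2, this is at least $qn$ once $n$ exceeds a bound depending only on $q$ and on the treewidth or the class. Smaller instances are solved by brute force.

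For the second statement, we use the theorem of Schierreich and Schlotter (2026) that 1-Majority Illusion is W[1]-hard when parameterized by treedepth. This settles $q=1$, and we reduce from it for $1/2\le q<1$.

Let $H$ be an instance with $h$ vertices. We may assume that $h\ge3$ and that no vertex is isolated. Write $d_v$ for the degree of $v$, and let $r=\lfloor(h-1)/2\rfloor$. The question is whether some set of at most $r$ vertices contains more than half of every neighborhood in $H$.

*Construction.* Set
$$K=\sum_{v\in V(H)}(2d_v+3),\qquad t=r(K+2)+K.$$
We first build a network $G_0$. For each $v\in V(H)$, create a *selector* $u_v$ and a *checker* $c_v$. Join $u_v$ to $c_{v'}$ whenever $v$ and $v'$ are adjacent in $H$. Add an agent $z$ adjacent to all checkers. Then attach petals as follows.

- The selector $u_v$ gets $\lceil d_v/2\rceil$ petals of length $K+1$.
- The checker $c_v$ gets $d_v+1$ *short* petals of length $1$. It also gets *long* petals of length $t+1$, namely $d_v+1$ of them if $d_v$ is even and $d_v$ if $d_v$ is odd.
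- The agent $z$ gets $\lfloor(h-1)/2\rfloor$ petals of length $1$.

Each selector and each checker has at least half of its neighbors on its petals. By (2), its flower contributes at most $0$. Hence $\operatorname{amp}(G_0)\le1$. Coloring only the flower of $z$ blue gives equality.

Suppose that $z$ and the long-petal neighbors of $c_v$ are blue, and its short-petal neighbors are red. If $\rho$ of its selector neighbors are red, then the number of red neighbors of $c_v$ minus the number of blue ones is
$$2\rho-d_v-1\ \text{ if $d_v$ is even},\qquad 2\rho-d_v+1\ \text{ if $d_v$ is odd}. \tag{7}$$
In both cases, this is positive exactly when $\rho>d_v/2$.

**Claim 3.** *If $H$ is a yes-instance, then $G_0$ has a labeling of gain $1$ with exactly $t$ red agents. If $G_0$ has a labeling of gain $1$ with at most $t+1$ red agents, then $H$ is a yes-instance.*

*Proof.* Let $W$ be a solution for $H$. Color all checkers and their short petals red, which uses $K$ agents. For each $v\in W$, color one strand of $u_v$ red, which uses $K+2$ agents. Finally, color an initial segment of a strand in a long petal red, so that there are exactly $t$ red agents.

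By (7), every checker is majority-red. So is every red selector, as it has $d_v+1$ red neighbors out of at most $2d_v+1$. Each of these flowers has one red component and contributes $0$. The other selector flowers are blue and contribute $0$. The flower of $z$ contributes $1$.

Conversely, take a labeling of gain $1$ with at most $t+1$ red agents. The flower of $z$ must contribute $1$, and every other flower must contribute $0$. So the flower of $z$ is blue and $z$ is majority-red. Since $z$ has at least $h-2$ petal neighbors, all checkers are red.

By (2), every red checker or selector is majority-red and has exactly one red component in its flower. If one of its petal neighbors is red, then the whole strand ending there is red. A long strand has $t+2$ agents, so no checker has a red long-petal neighbor. By (7), the set $W=\{v:u_v\text{ is red}\}$ contains more than half of every neighborhood in $H$.

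Each red selector needs a red petal neighbor, and hence a red strand of $K+2$ agents. As $(r+1)(K+2)>t+1$, we get $|W|\le r$. ◀

Let $n_0$ be the order of $G_0$, and note that $n_0>t$. Choose the least even $n$ such that $qn$ is an integer, $n\ge n_0/(1-q)$, and $n>4n_0+12$. Put
$$\gamma=n/2-t-2,\qquad s=(q-1/2)n+1.$$
Let $G$ be the disjoint union of $G_0$, a cycle on $\gamma$ agents, a star with $s$ leaves, and enough isolated agents to reach order $n$. This is possible because $n_0+\gamma+s+1\le n_0+qn\le n$.

The construction takes polynomial time. It also satisfies $\operatorname{pw}(G)\le2\operatorname{pw}(H)+O(1)$. Indeed, in a path decomposition of $H$, replace each $v$ by $u_v$ and $c_v$, add $z$ to every bag, and insert the petals one at a time.

*Correctness.* The neighborhoods of the cycle agents form the edges of one cycle of length $\gamma$, or of two cycles of length $\gamma/2$. The gain on this component is the number of these edges with two red ends minus the number of red agents. It is at most $0$, and equality requires $0$, $\gamma/2$, or $\gamma$ red agents.

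The star has amplification $s-1$, attained by coloring only its center red. Every labeling attaining it has at most two red agents. Thus $\operatorname{amp}(G)=s$, which is $1$ when $q=1/2$.

Since $qn=(n/2-1)+s$, the network $G$ is a yes-instance exactly when some labeling has $n/2-1$ red agents and attains the amplification of every component. If $H$ is a yes-instance, take the labeling from Claim 3 and color the cycle and the center of the star red. This uses $t+\gamma+1=n/2-1$ red agents, as required.

Conversely, consider such a labeling. Its isolated agents are blue. The cycle is entirely red, since otherwise there are at most $\gamma/2+n_0+2<n/2-1$ red agents. Hence $G_0$ has gain $1$ with at most $n/2-1-\gamma=t+1$ red agents. By Claim 3, $H$ is a yes-instance. ∎

## 7 Conclusions

The bound that protects even paths from a widespread illusion holds exactly for the networks with no loose block. This condition can be tested in near-linear time, and every fixed level of amplification can be recognized in polynomial time. On networks without isolated agents, amplification determines how far majority illusion can exceed one half, up to a factor of two and an additive term linear in the pathwidth.

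Two questions remain. Some additive loss in (1) is necessary, since no agent of a clique can be under illusion. We do not know whether $\mu(G)\ge(1/2-o(1))n$ holds for all bounded-degree networks without isolated agents. Also, our reduction for $q=1/2$ uses many long cycles, so it leaves this case open for the parameters treedepth and feedback vertex set number.
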